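\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Sharp Rates for Learning Optimal Transport Plans from Smoothed Samples: Duality Gaps, Minimax Barriers, and the Terminal Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed neural optimal transport couples $N$ samples from an $m$-dimensional manifold, perturbed by noise of size $\eps$, to a target density bounded above and below on a convex body. For $m\ge3$, \citet{CCK} bound the $W_2$ error of the resulting plan by $\eps^{\alpha}+N^{-\alpha/m}$ with $\alpha<1/6$, and recent stability theorems raise $\alpha$ to $1/4$. We prove the bound $\eps^{1/4}+N^{-1/(2m)}$ and show that neither exponent can be improved on this class of problems. The sampling exponent is optimal among all estimators. We obtain the corresponding rates for every $W_q$, for Brenier maps in $L^q$, and for $m=1,2$. The main step in the upper bound is an estimate of the expected duality gap that needs no regularity of the source measure or of the transport map. As a consequence, the rate-optimal terminal noise level is $N^{-2/m}$, the square of the level proposed earlier.
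\end{abstract}

\section{Introduction}

Semi-dual neural optimal transport can return spurious maps when the source measure $\mu$ lies on a low-dimensional set. A remedy is to add noise to the source samples and to anneal it during training \citep{CCK25}. An exact solver then outputs the optimal plan $\pi(\mu_N^\eps,\nu)$ between the target $\nu$ and
\[
\mu_N^\eps:=\frac1N\sum_{i=1}^N\delta_{X_i+\eps Y_i},
\]
where the $X_i\sim\mu$ and the $Y_i\sim Y$ are all independent. We ask how far this plan is from $\pi(\mu,\nu)$, and at what noise level annealing should stop.

Suppose that $\mu$ is carried by a compact $m$-dimensional manifold in $\R^d$ and that $\nu$ has a density bounded above and below on a convex body. The main theorem of \citet[Theorem~5.1]{CCK} states that
\begin{equation}\label{eq:old}
\E\,W_2\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)\lesssim(\eps\,\E|Y|)^{\alpha}+r_m(N)^{\alpha},
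\qquad
r_m(N):=\begin{cases}N^{-1/2},&m=1,\\ (\log N/N)^{1/2},&m=2,\\ N^{-1/m},&m\ge3,\end{cases}
\end{equation}
with $\alpha=p/(6p+16d)<1/6$ for $p\ge\max(4,d)$. Their lower bound has order $N^{-1/m}$. Balancing the two terms in \eqref{eq:old}, they propose to stop at $\eps_{\rm stat}(N)\asymp r_m(N)$.

\paragraph{Why stability theorems do not give the rate.}
The bound \eqref{eq:old} inserts the Wasserstein error of $\mu_N^\eps$ into a deterministic stability inequality. The sharp exponents in such inequalities are now known: $1/4$ with respect to $W_1$ for bounded densities \citep{Mer,Ford,Let}, and $1/3$ with respect to $W_2$ for uniform densities on convex bodies \citep{OAI}. These inequalities must allow for the worst perturbation of a given size. The sampling error is centered, and its first-order effect on the transport cost has mean zero. We use this cancellation to double the sampling exponent (Table~\ref{tab}).

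\paragraph{Why no estimator does better.}
A sample of size $N$ does not resolve $\mu$ below the scale $h=N^{-1/m}$. For a rough target density, we show that the unresolved structure can shift the potential by nearly $h$ across the whole domain. A discontinuity of the Brenier map then moves by nearly $h$, which costs nearly $h^{1/2}$ in $L^2$. A chain of thinner and thinner cells carries this shift to a place where the distance between plans also detects it.

\begin{table}[t]
\centering
\caption{Bounds on the expected $W_2$ error of the plan, shown for $m\ge5$ and bounded noise. The two middle rows follow by inserting empirical Wasserstein rates into the cited stability theorems.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
&Target density on a convex body&Bound\\
\midrule
\citet{CCK}&bounded above and below&$\eps^{\alpha}+N^{-\alpha/m}$, $\alpha<1/6$\\
\citet{Mer,Ford}&bounded above&$\eps^{1/4}+N^{-1/(4m)}$\\
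\citet{OAI}&uniform&$\eps^{1/3}+N^{-1/(3m)}$\\
\midrule
Theorem~\ref{thm:main}&bounded above and below&$\eps^{1/4}+N^{-1/(2m)}$ (sharp exponents)\\
Remark~\ref{rem:unif}&uniform&$\eps^{1/3}+N^{-1/(2m)}$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent This paper proves the following.
\begin{itemize}
\item (Theorems~\ref{thm:main} and~\ref{thm:gap}) The expected duality gap is $O(r_m(N)^2)$. The $W_q$ error of the plan and the $L^q$ error of the Brenier map are $O(\eps^{1/(2q)}+r_m(N)^{1/q})$ for small $\eps$.
\item (Theorems~\ref{thm:minimax} and~\ref{thm:noise}) The sampling exponent is minimax optimal, and the noise exponent is sharp when $m\ge2$ and $d\ge3$.
\item (Proposition~\ref{prop:flat}) The terminal noise level should be $r_m(N)^2$. Stopping at $r_m(N)$ loses a power of $N$ even for uniform measures on cubes with Gaussian noise.
\end{itemize}
The proofs are in Appendices~\ref{app:upper}--\ref{app:flat}. Appendix~\ref{app:related} discusses earlier work and the origin of the tools.

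\section{Preliminaries}

The cost is $\frac12|x-y|^2$ throughout. For a convex body $\Omega\subset\R^d$, let $\cT(\Omega,\Lambda)$ be the set of probability measures on $\Omega$ with density between $\Lambda^{-1}$ and $\Lambda$. Let $\cM\subset\R^d$ be a compact $C^2$ manifold of dimension $1\le m\le d$, possibly with boundary. We use only that $\cM$ is covered by finitely many $C^2$ images of $[0,1]^m$. Constants depend on $\cM$ through the number and the $C^2$ norms of these maps. Lebesgue measure is written $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about the origin.

Fix $\nu\in\cT(\Omega,\Lambda)$. By Brenier's theorem \citep{Bre}, each $\rho\in\cP(B_R)$ is the image of $\nu$ under a $\nu$-a.e.\ unique gradient $S_\rho=\nabla\phi_\rho$ of a convex function, and the unique optimal plan is $\pi(\rho,\nu)=(S_\rho,\Id)_\#\nu$. We may take $\phi_\rho$ to be $R$-Lipschitz on $\R^d$. Coupling two plans through their common marginal gives
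\begin{equation}\label{eq:planmap}
W_q\big(\pi(\rho,\nu),\pi(\rho',\nu)\big)\le\|S_\rho-S_{\rho'}\|_{L^q(\nu)}.
\end{equation}

\paragraph{The duality gap.}
For $x\in\R^d$ and $y\in\Omega$ put
\[
\psi_\mu(x):=\max_{y\in\Omega}\{x\cdot y-\phi_\mu(y)\},\qquad G_\mu(x,y):=\psi_\mu(x)+\phi_\mu(y)-x\cdot y\ge0 .
\]
Then $G_\mu(S_\mu(y),y)=0$. The maximal correlation $\cC(\rho):=\max_{\gamma\in\Pi(\rho,\nu)}\int x\cdot y\,d\gamma$ is Lipschitz for $W_1$, with constant $\max_\Omega|y|$. We define
\begin{equation}\label{eq:gap}
\Delta(\rho\,|\,\mu):=\int G_\mu\,d\pi(\rho,\nu)=\cC(\mu)-\cC(\rho)+\int\psi_\mu\,d(\rho-\mu).
\end{equation}
We write $\mu_N:=\mu_N^0$ for the noiseless empirical measure.

\section{Finite-Sample Rates Through the Duality Gap}\label{sec:upper}

\begin{theorem}[Finite-sample rate for smoothed empirical sources]\label{thm:main}
Let $\nu\in\cT(\Omega,\Lambda)$, $\mu\in\cP(\cM)$, $1\le q<\infty$ and $\E|Y|^q<\infty$. For all $N\ge2$ and $\eps\ge0$,
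\[
\E\,W_q^q\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)\le\E\|S_{\mu_N^\eps}-S_\mu\|_{L^q(\nu)}^q
\le C\Big(r_m(N)+(\eps\,\E|Y|)^{1/2}+\eps^q\,\E|Y|^q\Big),
\]
where $C=C(q,\Omega,\Lambda,\cM)$. In particular, if $\sigma:=\eps(\E|Y|^2)^{1/2}\le1$, then
\[
\E\,W_2\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)\lesssim\sigma^{1/4}+
\begin{cases}N^{-1/4},&m=1,\\ (\log N/N)^{1/4},&m=2,\\ N^{-1/(2m)},&m\ge3.\end{cases}
\]
\end{theorem}

\begin{remark}
A second moment of $Y$ is needed for any such $W_2$ bound, including \eqref{eq:old}. If $\E|Y|^2=\infty$ and $\eps>0$, then $W_2(\mu,\mu_N^\eps)\to\infty$ almost surely.
\end{remark}

\begin{remark}\label{rem:unif}
For uniform $\nu$, $d\ge2$, and $\rho,\rho'$ supported in a fixed compact set, \citet{OAI} proves $\|S_\rho-S_{\rho'}\|_{L^2(\nu)}\lesssim W_2(\rho,\rho')^{1/3}$. For bounded $Y$ and $\eps\le1$, we may apply this to $(\mu_N,\mu_N^\eps)$ and Theorem~\ref{thm:main} to $(\mu,\mu_N)$. The resulting bound is $\eps^{1/3}+r_m(N)^{1/2}$.
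\end{remark}

The $L^1$ error of a map is at most a constant times the square root of its gap (Lemma~\ref{lem:coer}). Theorem~\ref{thm:main} therefore reduces to the next statement.

\begin{theorem}[Expected duality gap]\label{thm:gap}
For $\nu\in\cT(\Omega,\Lambda)$, $\mu\in\cP(\cM)$ and $N\ge2$,
\[
\E\,\Delta(\mu_N\,|\,\mu)=\tfrac12\Big(\E\,W_2^2(\mu_N,\nu)-W_2^2(\mu,\nu)\Big)\le C(\Omega,\Lambda,\cM)\,r_m(N)^2 .
\]
\end{theorem}

When $\mu=\nu$ is uniform on a cube, this is the classical optimal matching rate, with the logarithm of \citet{AKT} for $m=2$. Theorem~\ref{thm:gap} extends that rate to every $\mu$, including those for which $S_\mu$ is discontinuous. The proof removes one sample at a time and bounds the effect by the volumes of the sublevel sets of the empirical gap function.

\paragraph{Takeaway.}
In $W_1$, the plan is learned at the same worst-case rate $r_m(N)$ as its first marginal. In $W_2$ the rate is the square root of this.

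\section{Both Exponents Are Sharp}\label{sec:lower}

For $m\le2$ the sampling exponent is sharp for a familiar reason \citep[cf.][]{PDN}. Place masses $(\frac12,\frac12)$ or $(\frac12+cN^{-1/2},\frac12-cN^{-1/2})$ on two points of $\cM$. These sources cannot be reliably distinguished from $N$ samples, and their $W_q$ distance has order $N^{-1/(2q)}$. The next theorem treats the remaining dimensions. In this section
\[
\Omega=[-2,2]\times[0,8]\times[-2,2]^{d-2}.
\]

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $2\le m\le d$, $1\le q<\infty$ and $\delta>0$. There are a flat $m$-dimensional disc $\cM\subset\R^d$ and constants $\Lambda,c>0$ such that, for every large $N$, some $\nu\in\cT(\Omega,\Lambda)$ satisfies
\begin{align*}
\inf_{\hat\pi}\sup_{\mu\in\cP(\cM)}\E\,W_q\big(\hat\pi,\pi(\mu,\nu)\big)&\ge c\,N^{-1/(qm)-\delta},\\
\inf_{\hat S}\sup_{\mu\in\cP(\cM)}\E\|\hat S-S_\mu\|_{L^q(\nu)}&\ge c\,N^{-1/(qm)}(\log N)^{-1/q}.
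\end{align*}
The infima run over all estimators, possibly randomized, that know $\nu$ and observe $X_1,\dots,X_N$.
\end{theorem}

\begin{theorem}[Lower bound on the smoothing bias]\label{thm:noise}
Let $d\ge3$, $1\le q<\infty$ and $\delta>0$, and let $Y=\pm e_3$ with equal probabilities. There are a flat two-dimensional disc $\cM$ and constants $\Lambda,c,C>0$ with the following property. For every small $\eps>0$ there are $\nu\in\cT(\Omega,\Lambda)$ and $\mu\in\cP(\cM)$ such that, for all $N\ge2$,
\begin{align*}
\E\,W_q\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)&\ge c\,\eps^{1/(2q)+\delta}-C\,r_2(N)^{1/q},\\
\E\|S_{\mu_N^\eps}-S_\mu\|_{L^q(\nu)}&\ge c\,\eps^{1/(2q)}-C\,r_2(N)^{1/q}.
\end{align*}
\end{theorem}

A two-dimensional disc lies in a disc of any higher dimension, so Theorem~\ref{thm:noise} applies to every $m\ge2$.

\begin{remark}[Scope of the lower bounds]
The target depends on $N$ in Theorem~\ref{thm:minimax} and on $\eps$ in Theorem~\ref{thm:noise}, but stays in a fixed class $\cT(\Omega,\Lambda)$. For maps, one value of $\Lambda$ suffices. For plans, $\Lambda$ depends on $\delta$. Thus no larger exponents can hold for all $(\Omega,\Lambda,\cM)$ with constants uniform over the class.
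\end{remark}

\paragraph{Takeaway.}
For $m\ge3$, the $W_2$ rate $N^{-1/m}$ is not attainable on this class by any method. The best exponent is $1/(2m)$, and the plug-in plan attains it.

\section{The Terminal Noise Level}\label{sec:flat}

By Theorem~\ref{thm:main}, smoothing does not affect the rate as long as
\begin{equation}\label{eq:estar}
\eps\le\eps_\star(N):=\frac{r_m(N)^2}{(\E|Y|^q)^{1/q}}.
\end{equation}
For $m\ge3$ this level has order $N^{-2/m}$. Conversely, take $\eps=N^{-a}$ with $0<a<2/m$. Theorem~\ref{thm:noise} with small $\delta$ then gives an error that exceeds $N^{-1/(qm)}$ by a power of $N$. That example uses a rough target and two-point noise. The same threshold appears with Gaussian noise in the flat model used for the terminal-noise experiment of \citet{CCK}.

\begin{proposition}[The threshold for uniform measures and Gaussian noise]\label{prop:flat}
Let $3\le m<d$, $\mu=\mathrm{Unif}([0,1]^m\times\{0\})$ and $\nu=\mathrm{Unif}([0,1]^d)$, and let $Y$ be standard Gaussian in $\R^d$. With constants depending only on $d$,
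\begin{align*}
\E\,W_2\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)&\le C\,N^{-1/m}&&\text{if }\eps\le N^{-2/m},\\
\E\,W_1\big(\pi(\mu,\nu),\pi(\mu_N^\eps,\nu)\big)&\ge c\,N^{-1/m}\big(\eps N^{2/m}\big)^{\frac{d-m}{4d}}&&\text{if }N^{-2/m}\le\eps\le N^{-1/m}.
\end{align*}
\end{proposition}

\paragraph{Practical takeaway.}
Noise normal to the manifold changes transport costs by order $\eps$, while exchanging two neighboring samples changes them by order $N^{-2/m}$. Once $\eps\gg N^{-2/m}$, the noise decides the local assignment. Stopping at $\eps_{\rm stat}(N)$ may help conditioning, but it has a statistical cost.

\section{Conclusion}

We have determined the best exponents for learning an optimal plan from smoothed samples on a manifold, when the target density is bounded above and below on a convex body. They lead to the stopping rule \eqref{eq:estar}. Our lower bounds use rough targets. We have not determined the optimal $W_2$ rate for a fixed smooth target and $m\ge3$, or the optimal noise exponent for Gaussian noise in particular.

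\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In this appendix $\nu\in\cT(\Omega,\Lambda)$ is fixed. In the lemmas and in Proposition~\ref{prop:cover}, constants depend only on $\Omega,\Lambda,R$.

\subsection{The gap controls the map}

The first lemma is a form of the coercivity estimates of \citet{Mer} and \citet{Ford}. We include a short proof.

\begin{lemma}[Coercivity]\label{lem:coer}
If $\mu\in\cP(B_R)$ and $S:\Omega\to B_R$ is measurable, then
\[
\|S-S_\mu\|_{L^1(\nu)}\le C\Big(\int G_\mu(S(y),y)\,d\nu(y)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_\mu$, and fix a coordinate vector $e$ and $s>0$. If both points $y\pm se$ lie in $\Omega$, then $G_\mu(x,y)\ge\pm s\,x\cdot e+\phi(y)-\phi(y\pm se)$. By convexity,
\[
s\,|(x-\nabla\phi(y))\cdot e|\le G_\mu(x,y)+\phi(y+se)+\phi(y-se)-2\phi(y).
\]
On a line parallel to $e$, the second difference is nonnegative and has integral at most $2Rs^2$. The excluded points of $\Omega$ meet that line in a set of length at most $2s$. Hence
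\[
\int|(S-S_\mu)\cdot e|\,d\nu\le s^{-1}\int G_\mu(S(y),y)\,d\nu+Cs.
\]
Optimize in $s$ and sum over $e$.
\end{proof}

\subsection{Removing one sample}

\begin{lemma}[Leave-one-out gap]\label{lem:loo}
Let $n\ge2$, $\eta=1/n$, $a\in B_R$, $\rho_1\in\cP(B_R)$ and $\rho_0=(1-\eta)\rho_1+\eta\delta_a$. Put $Q(a,g):=\{y\in\Omega:G_{\rho_0}(a,y)\le g\}$. Then
\[
\Delta(\rho_1\,|\,\rho_0)\le C\eta^2I,\qquad I:=\int_0^1\frac{dg}{\nu(Q(a,g))}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\rho_1|\rho_0)$, and index the objects attached to $\rho_0,\rho_1$ by $0,1$. Let $\kappa=2^{2d+3}\Lambda$. Since $I\ge1$ and $\Delta\le C$, we may assume $\kappa\eta\le|\Omega|$.

\textbf{Step 1: Comparison of the potentials.}
Set $u=\psi_1-\psi_0$, $v=\phi_0-\phi_1$ and $f=u\circ S_0$. Since $G_1(x,y)-G_0(x,y)=u(x)-v(y)$, we have $v(y)\le u(x)+G_0(x,y)$, with equality at $x=S_1(y)$. It follows that $u\circ S_1\le v\le f$ a.e.\ and that $\Delta=\int v\,d\nu-\int u\,d\rho_1$. Taking $x=S_0(z)$ gives, for all $y\in\Omega$ and a.e.\ $z\in\Omega$,
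\begin{equation}\label{eq:step}
v(y)\le f(z)+D(y,z),\qquad D(y,z):=\phi_0(y)-\phi_0(z)-\nabla\phi_0(z)\cdot(y-z)\ge0 .
\end{equation}
For every $t\in\R$,
\begin{equation}\label{eq:level}
\nu\{v\le t<f\}=\nu\{f>t\}-\nu\{v>t\}\le\rho_0\{u>t\}-\rho_1\{u>t\}\le\eta .
\end{equation}
Choose $A\subset\{S_0=a\}$ with $\nu(A)=\eta$. The map $S_0$ sends $\nu|_{\Omega\setminus A}$ to $(1-\eta)\rho_1$, so $\int v\,d\nu\le\eta\sup_Av+(1-\eta)\int u\,d\rho_1$. Equivalently,
\begin{equation}\label{eq:drop}
(1-\eta)\Delta\le\eta\Big(\sup_Av-\int v\,d\nu\Big).
\end{equation}

\textbf{Step 2: Medians on consecutive sublevel sets.}
The function $w=G_0(a,\cdot)$ is convex, Lipschitz, nonnegative on $\Omega$ and zero on $A$. It differs from $\phi_0$ by an affine function. For $j\in\mathbb Z$ let $Q_j=Q(a,2^j)$, and let $t_j$ be a median of $v$ for Lebesgue measure on $Q_j$. A homothety centered in $A$ shows that $|Q_{j+1}|\le2^d|Q_j|$. For $y\in Q_j$ we have
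\begin{equation}\label{eq:div}
\frac1{|Q_j|}\int_{Q_j}\nabla w(z)\cdot(z-y)\,dz\le d\,2^j .
\end{equation}
This follows from the divergence theorem: $0\le w\le2^j$ on $Q_j$, and the outward flux of $z-y$ is pointwise nonnegative with total $d|Q_j|$.

We claim that
\begin{equation}\label{eq:median}
t_j-t_{j+1}\le C\,2^j\eta/|Q_{j+1}|\qquad\text{whenever }|Q_{j+1}|\ge\kappa\eta .
\end{equation}
Assume $\tau:=t_j-t_{j+1}>0$, and let $V$ and $F$ be $v$ and $f$ truncated to $[t_{j+1},t_j]$. Then $V\le F$, the inequality \eqref{eq:step} holds for $(V,F)$, and \eqref{eq:level} gives $\int_\Omega(F-V)\,dy\le\Lambda\eta\tau$.

Let $y,z$ be independent and uniform on $Q_{j+1}$. For an integer $k\ge1$ put $z_l=z+\frac lk(y-z)$. Each $z_l$ has density at most $2^d/|Q_{j+1}|$. By convexity, $D(z_{l+1},z_l)\le\frac1k(\nabla w(z_{l+1})-\nabla w(z_l))\cdot(y-z)$. Summing \eqref{eq:step} along the segment gives, almost surely,
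\[
(V(y)-V(z))_+\le\sum_{l=0}^{k-1}(F-V)(z_l)+\frac1k(\nabla w(y)-\nabla w(z))\cdot(y-z).
\]
The left side equals $\tau$ with probability at least $2^{-d-1}\cdot\frac12$. Taking expectations and using \eqref{eq:div},
\[
2^{-d-2}\tau\le\frac{2^dk\Lambda\eta}{|Q_{j+1}|}\,\tau+\frac{2d\,2^{j+1}}k .
\]
With $k=\lfloor|Q_{j+1}|/(\kappa\eta)\rfloor$, the first term on the right is at most $2^{-d-3}\tau$. This proves \eqref{eq:median}.

\textbf{Step 3: The smallest scale.}
Suppose $|Q_j|\ge\kappa\eta$ and let $y\in A$. By \eqref{eq:level}, the set $\{z\in Q_j:f(z)\le t_j\}$ has volume at least $|Q_j|/2-\Lambda\eta\ge|Q_j|/4$. Since $w(y)=0$, we have $0\le D(y,z)\le\nabla w(z)\cdot(z-y)$. By \eqref{eq:div}, the mean of $D(y,\cdot)$ over that set is at most $4d\,2^j$. Thus \eqref{eq:step} yields
\begin{equation}\label{eq:start}
\sup_Av\le t_j+4d\,2^j .
\end{equation}

\textbf{Step 4: Summation.}
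Fix $j_1\ge0$, depending only on $\Omega$ and $R$, with $Q_{j_1}=\Omega$. Apply \eqref{eq:start} at the least $j$ with $|Q_j|\ge\kappa\eta$, for which $2^j\le\kappa\eta\,2^j/|Q_{j-1}|$. If there is no least such index, let $j\to-\infty$. Adding \eqref{eq:median} over the larger indices gives
\[
\sup_Av-t_{j_1}\le C\eta\sum_{j\le j_1}\frac{2^j}{|Q_j|}\le C\eta I .
\]
The $L^1$ Poincar\'e inequality on $\Omega$ and Lemma~\ref{lem:coer} give
\[
\Big|t_{j_1}-\int v\,d\nu\Big|\le C\|S_0-S_1\|_{L^1(\nu)}\le C\sqrt\Delta.
\]
By \eqref{eq:drop}, $\Delta\le C\eta^2I+C\eta\sqrt\Delta$. The lemma follows because $I\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

For a compact set $K\subset B_R$ and $g>0$, let $\cN_K(g)$ be the least size of a Borel partition of $K\times\Omega$ such that $(x-x')\cdot(y-y')\le g$ whenever $(x,y)$ and $(x',y')$ lie in the same part.

\begin{proposition}\label{prop:cover}
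For $\mu\in\cP(K)$ and $N\ge1$,
\[
\E\,\Delta(\mu_N\,|\,\mu)\le C\sum_{n>N}\frac1{n^2}\int_0^1\min\{n,\cN_K(g)\}\,dg .
\]
\end{proposition}

\begin{proof}
Let $\mu_n^{-i}$ be the empirical measure of $X_1,\dots,X_n$ without $X_i$. These measures average to $\mu_n$, so the linear terms in \eqref{eq:gap} cancel:
\[
\E\,\frac1n\sum_{i=1}^n\Delta(\mu_n^{-i}\,|\,\mu_n)=\E\,\cC(\mu_n)-\E\,\cC(\mu_{n-1}).
\]
Moreover $\E\,\cC(\mu_n)\to\cC(\mu)$ and $\E\,\Delta(\mu_N|\mu)=\cC(\mu)-\E\,\cC(\mu_N)$. By telescoping and Lemma~\ref{lem:loo}, it suffices to prove
\[
\int\frac{d\mu_n(x)}{\nu(Q(x,g))}\le\min\{n,\cN_K(g)\},
\]
where $Q$ is defined from $G=G_{\mu_n}$. The bound $n$ holds because $\nu(Q(X_i,g))\ge1/n$.

For the other bound, let $\pi_n=\pi(\mu_n,\nu)$, which is concentrated on $\{G=0\}$. Let $P$ be a part of an optimal partition. If $(x,y)$ and $(x',y')$ lie in $P\cap\{G=0\}$, then
\[
G(x,y')+G(x',y)=(x-x')\cdot(y-y')\le g .
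\]
Hence $y'\in Q(x,g)$, and so $\nu(Q(x,g))\ge\pi_n(P)$. Each part therefore contributes at most $1$ to $\int\nu(Q(x,g))^{-1}d\pi_n(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The equality follows from \eqref{eq:gap} by expanding the square. For the inequality, assign measurably to each $x\in\cM$ one of the covering maps $\chi$ and a parameter $s\in[0,1]^m$ with $x=\chi(s)$. Let $B=\|D^2\chi\|_\infty\max_\Omega|y|$ and
\[
\zeta(x,y):=D\chi(s)^\top y+(B+1)s\in\R^m .
\]
For two points assigned to the same map, Taylor's formula at $s$ and at $s'$ gives
\[
(x-x')\cdot(y-y')\le(s-s')\cdot(\zeta-\zeta')-|s-s'|^2\le\tfrac14|\zeta-\zeta'|^2 .
\]
Since $\zeta$ is bounded, $\cN_\cM(g)\le Cg^{-m/2}$ for $g\le1$. Thus $\int_0^1\min\{n,\cN_\cM(g)\}\,dg\le Cn\,r_m(n)^2$. Finally, $\sum_{n>N}r_m(n)^2/n\le Cr_m(N)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
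Up to null sets, partition $\Omega$ into sets $A_i$ of $\nu$-mass $1/N$ on which $S_{\mu_N^\eps}=X_i+\eps Y_i$. Put $\tilde S=X_i$ on $A_i$ and $\bar Y=\frac1N\sum_i|Y_i|$. Then $\tilde S_\#\nu=\mu_N$, and
\[
\int\tilde S(y)\cdot y\,d\nu\ge\cC(\mu_N^\eps)-C\eps\bar Y\ge\cC(\mu_N)-2C\eps\bar Y .
\]
By \eqref{eq:gap} and Theorem~\ref{thm:gap},
\begin{equation}\label{eq:noisygap}
\E\int G_\mu(\tilde S(y),y)\,d\nu\le\E\,\Delta(\mu_N\,|\,\mu)+C\eps\,\E|Y|\le C\big(r_m(N)^2+\eps\,\E|Y|\big).
\end{equation}
Both $\tilde S$ and $S_\mu$ are bounded, so $|\tilde S-S_\mu|^q\le C|\tilde S-S_\mu|$. Lemma~\ref{lem:coer} and Jensen's inequality give
\[
\E\|\tilde S-S_\mu\|_{L^q(\nu)}^q\le C\big(r_m(N)+(\eps\,\E|Y|)^{1/2}\big).
\]
Also $\E\|S_{\mu_N^\eps}-\tilde S\|_{L^q(\nu)}^q=\eps^q\,\E|Y|^q$. The triangle inequality and \eqref{eq:planmap} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

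Both lower bounds start from two piecewise affine convex functions with the same slopes, which we call states $\iota=0$ and $\iota=1$. A \emph{cell} is the set on which one affine piece is active, and null sets are ignored. The cells form a \emph{ladder} of thin layers and a fine \emph{grid}. We choose the density so that each ladder cell has the same mass in both states. The remaining differences are then cancelled by small extra cells at the vertices of the grid.

Fix $\theta\in(\frac12,1)$ and put $\beta=1/\log_2(2\theta)$, so that $\beta\to1$ as $\theta\to1$. Constants may depend on $\theta,d,q$. Let $h$ be small with $1/h\in\mathbb N$, and let $0<\tau\le h$. Let $J$ be the largest even integer with $\tau(2\theta)^J\le1/100$. Then
\begin{equation}\label{eq:J}
J\asymp\log(1/\tau),\qquad\tau\theta^J\asymp2^{-J}\asymp\tau^\beta .
\end{equation}

\subsection{The ladder and the grid}

On $\Omega_2=[-2,2]\times[0,8]$, with coordinates $(s,t)$, define
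\begin{align*}
b_j^\iota(s)&=2^{-j}\big(3-(-1)^js\big)-\iota\tau(-\theta)^j&&(0\le j<J),\\
\ell_j^\iota(s,t)&=\frac1J\sum_{i=j}^{J-1}\big(t-b_i^\iota(s)\big)&&(0\le j\le J).
\end{align*}
Thus $\ell_j^\iota>\ell_{j+1}^\iota$ exactly when $t>b_j^\iota$. We also have
\begin{equation}\label{eq:b}
2^{-j}\le b_j^0\le5\cdot2^{-j},\qquad|b_j^1-b_j^0|=\tau\theta^j\le2^{-j}/100,\qquad|\ell_j^1-\ell_j^0|\le\tau\theta^j/J .
\end{equation}
Let $\cV=h\mathbb Z\cap(-2,2)$ and $p^\iota(r)=\frac h2\sum_{v\in\cV}\big|r-v+\iota\tau(2-|v|)\big|$. Put
\[
L^\iota=\max_j\ell_j^\iota,\qquad P^\iota=\ell_0^0+200(t-3)+p^\iota(s)+p^0(t-6),\qquad\Phi^\iota=\max\{L^\iota,P^\iota\}.
\]
We have $198\le\partial_t(P^\iota-L^\iota)\le203$, and $|P^\iota-L^\iota|\le15$ at $t=3$. Hence $\{P^\iota>L^\iota\}=\{t>\Gamma^\iota(s)\}$ for a uniformly Lipschitz function $\Gamma^\iota$ with values in $(2.9,3.1)$. A Riemann sum gives
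\[
p^1(s)-p^0(s)=\tau\int_0^s(2-|v|)\,dv+O(\tau h),
\]
while $|L^1-L^0|\le\tau/J$. Therefore
\begin{equation}\label{eq:Gamma}
|\Gamma^1-\Gamma^0|\le C\tau,\qquad\pm(\Gamma^0-\Gamma^1)(s)\ge c\tau\quad\text{for }\pm s\in[\tfrac32,2].
\end{equation}
The ladder cells are $A_j^\iota=\{t<\Gamma^\iota,\ L^\iota=\ell_j^\iota\}$. The grid cells are the cells of $P^\iota$ above $\Gamma^\iota$. They form a square array with $4/h$ rows, and we write $B^0,B^1$ for the two states of a grid cell $B$. The slope of each cell is bounded and independent of $\iota$.

\begin{lemma}[Balancing the ladder]\label{lem:ladder}
There is a measure $\lambda$ on $\Omega_2$ whose density lies in $[1,C]$ and equals $1$ on $\{t>3.1\}$, such that:
\begin{enumerate}
\item[(a)] $\lambda(A_j^0)=\lambda(A_j^1)$ for all $j$;
\item[(b)] in each column of the grid, $\sum_B|\lambda(B^1)-\lambda(B^0)|\le C\tau h$.
\end{enumerate}
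\end{lemma}

\begin{proof}
\textbf{Step 1: Changes of area.}
On $A_j^\iota$ we have $t\ge b_j^\iota\ge2^{-j-1}$ if $j<J$, and $t\le b_{j-1}^\iota\le11\cdot2^{-j}$ if $j>0$. So $A_j^0$ can meet $A_i^1$ only if $|i-j|\le4$. For $i\ne j$, on this intersection $0\le\ell_j^0-\ell_i^0\le2\tau\theta^{\min(i,j)}/J$, while $|\partial_t(\ell_j^0-\ell_i^0)|\ge1/J$. Its area is therefore $O(\tau\theta^j)$. Only the cells $j=0,1$ exchange area with the grid, and that area is $O(\tau)$. Hence
\[
e_j:=(-1)^j\big(|A_j^1|-|A_j^0|\big)\quad\text{satisfies}\quad|e_j|\le C_0\tau\theta^j .
\]

\textbf{Step 2: Strips that change cell.}
We say that a set \emph{passes} from one cell to another if it lies in the first in state $0$ and in the second in state $1$.

For $0\le j<J$, let $E_j$ be the strip between the graphs of $b_j^0$ and $b_j^1$ over $s\in[\frac14,\frac12]$. On this interval $b_{i-1}^0-b_i^0=3\cdot2^{-i}(1+(-1)^is)\ge\frac32\,2^{-i}$. By \eqref{eq:b}, the strip lies below $t=2.9$, below $b_i^\iota$ for $i<j$, and above $b_i^\iota$ for $i>j$. The sign of $b_j^1-b_j^0$ then shows that $E_j$ passes from the odd to the even member of the pair of cells $\{j,j+1\}$.

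For $0\le j\le J-2$, let $F_j$ be the strip between the two graphs of $\frac12(b_j^\iota+b_{j+1}^\iota)$, $\iota=0,1$, over $(-1)^js\in[\frac32,2]$. These graphs are the lines $\ell_j^\iota=\ell_{j+2}^\iota$. In units of $2^{-j}$, on this interval,
\[
\tfrac12(b_j^0+b_{j+1}^0)\in[\tfrac74,\tfrac{15}8],\qquad b_j^0\le\tfrac32,\qquad b_i^0\ge2\ \ (i<j),\qquad b_i^0\le\tfrac54\ \ (i\ge j+2).
\]
By \eqref{eq:b}, only the cells $j$ and $j+2$ can be active on $F_j$. The strip passes from $j+2$ to $j$ if $j$ is even, and from $j$ to $j+2$ if $j$ is odd.

Finally, let $F_{-2}$ and $F_{-1}$ be the strips between $\Gamma^0$ and $\Gamma^1$ over $[\frac32,2]$ and $[-2,-\frac32]$, respectively. On both, $t>b_i^\iota$ for $i\ge1$. Also $t>b_0^\iota$ on $F_{-2}$ and $t<b_0^\iota$ on $F_{-1}$. By \eqref{eq:Gamma}, $F_{-2}$ passes from cell $0$ to the grid, and $F_{-1}$ from the grid to cell $1$.

All these strips are disjoint, and $|E_j|,|F_j|\ge c\tau\theta^j$.

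\textbf{Step 3: The density.}
Put $\alpha_j=C_0\tau\theta^j$ for $0\le j<J$, and $\alpha_{-1}=\alpha_J=0$. Starting from $\omega_J=\omega_{J-1}=0$, define
\[
\omega_{j-2}=\omega_j+e_j+\alpha_{j-1}+\alpha_j\qquad(j=J,\dots,0).
\]
Each increment lies in $[0,C\tau\theta^j]$, so $0\le\omega_j\le C\tau\theta^j$. Let $\lambda$ be Lebesgue measure plus mass $\alpha_j$ spread uniformly on each $E_j$ and mass $\omega_j$ spread uniformly on each $F_j$. Its density is bounded. By Step~2,
\[
(-1)^j\big(\lambda(A_j^1)-\lambda(A_j^0)\big)=e_j+\alpha_{j-1}+\alpha_j+\omega_j-\omega_{j-2}=0,
\]
which is (a).

The sides of a column move by at most $2\tau$, and its width changes by at most $\tau h$. This holds for the two outer columns as well. The rectangular cells of the column thus contribute $O(\tau h)$ in total to the sum in (b). The area of the bottom cell changes by $O(\tau h)$, by \eqref{eq:Gamma} and the Lipschitz bound on $\Gamma^0$. The mass of $F_{-2}\cup F_{-1}$ in the column is $O(\tau h)$ in either state. This proves (b).
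\end{proof}

\begin{lemma}[Separation of the two states]\label{lem:sep}
Let $\nu\in\cP(\Omega)$ agree on $\{t<3.1\}$ with $Z^{-1}\lambda\otimes\mathrm{Leb}$, where $Z\asymp1$. For $\iota=0,1$ let $\phi^\iota$ be convex, with $\partial_t\phi^\iota=\partial_tL^\iota$ on $\{t<\Gamma^\iota\}$ and $\partial_t\phi^\iota\ge2$ on $\{t>\Gamma^\iota\}$. Put $\pi^\iota=(\nabla\phi^\iota,\Id)_\#\nu$. Then
\[
\|\nabla\phi^0-\nabla\phi^1\|_{L^q(\nu)}\ge c\,\tau^{1/q},\qquad W_q(\pi^0,\pi^1)\ge\frac{c\,\tau^{\beta/q}}{\log(1/\tau)} .
\]
\end{lemma}

\begin{proof}
Over $F_{-2}$ the two $t$-derivatives differ by at least $1$, which gives the first bound.

Let $s\le\frac34$ and $i\le J-2$. If $i$ is odd, then $b_{J-1}^0\le b_i^0/4$. If $i$ is even, then $b_i^0-b_{J-1}^0\ge b_i^0-b_{i+1}^0\ge\frac38\,2^{-i}$. By \eqref{eq:b}, $b_{J-1}^\iota$ is the smallest of the $b_i^\iota$. So over $s\le\frac34$ the last cell is $A_J^\iota=\{t<b_{J-1}^\iota\}$, and $b_{J-1}^1=b_{J-1}^0+\tau\theta^{J-1}$.

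The $t$-derivative of $\phi^\iota$ is $0$ on the last cell and at least $1/J$ elsewhere. Hence the $CJ$-Lipschitz function $\chi(x,y)=(1-J|x_2|)_+(\frac34-y_1)_+$ on $\R^d\times\Omega$ satisfies
\[
\int\chi\,d(\pi^1-\pi^0)\ge c\tau\theta^J,\qquad\pi^\iota\{\chi\ne0\}\le C2^{-J}.
\]
H\"older's inequality along an optimal coupling gives $c\tau\theta^J\le CJ\,W_q(\pi^0,\pi^1)\,2^{-J(1-1/q)}$. Now use \eqref{eq:J}.
\end{proof}

\paragraph{Extension to $m$ dimensions.}
On $\Omega_m=\Omega_2\times[-2,2]^{m-2}$, replace $\Phi^\iota$ by $\Phi^\iota(y_1,y_2)+\sum_{l=3}^mp^0(y_l)$ and $\lambda$ by $\lambda\otimes\mathrm{Leb}$. Each cell is now the product of a planar cell and a cube of side $h$. Ladder cells still have equal masses in the two states.

The interior vertices of the grid are indexed by $v\in\cV\times(6+\cV)\times\cV^{m-2}$. Their positions $v^\iota$ satisfy $|v^1-v^0|_1\le2\tau$. We write $B\sim v$ for the $2^m$ grid cells at $v$. On $\{|y-v^\iota|_\infty\le h/2\}$,
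\begin{equation}\label{eq:vertex}
\Phi^\iota(y)=a_v^\iota(y)+\tfrac h2|y-v^\iota|_1,
\end{equation}
where $a_v^\iota$ is affine with a slope $x_v$ independent of $\iota$. By convexity, for $\varrho\le h/4$ the set $\{a_v^\iota+\frac h2\varrho>\Phi^\iota\}$ is exactly
\[
O_v^\iota(\varrho):=\{y:|y-v^\iota|_1<\varrho\}.
\]
This set meets $B^\iota$ in volume $\varrho^m/m!$ for each $B\sim v$. The sets belonging to different vertices are disjoint.

\begin{lemma}[Transfers at the vertices]\label{lem:flow}
There are numbers $I_{v,B}$, for $B\sim v$, with
\[
|I_{v,B}|\le C\tau h^{m-1},\qquad\sum_{B:\,B\sim v}I_{v,B}=0,\qquad\sum_{v:\,B\sim v}I_{v,B}=\lambda(B^1)-\lambda(B^0).
\]
\end{lemma}

\begin{proof}
Fix the cube in the last $m-2$ coordinates. The numbers $\lambda(B^1)-\lambda(B^0)$ then form a square array. By Lemma~\ref{lem:ladder}, its total is zero and each column has absolute sum at most $C\tau h^{m-1}$. Make each column constant by transfers between vertical neighbors. Every entry is now $O(\tau h^m)$ and every row sums to zero, so transfers between horizontal neighbors bring all entries to zero. The net transfer across each pair of neighbors is $O(\tau h^{m-1})$. Assign each such pair to an interior vertex common to both cells. Let $I_{v,B}$ be the net amount leaving $B$ through the pairs assigned to $v$.
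\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
We work on $\Omega_m$. If $d>m$, multiply the target by the uniform law in the remaining coordinates and let the potentials ignore them. Take
\[
1/h=\lceil N^{1/m}\rceil,\qquad k=2\lceil\log N\rceil,\qquad\tau=c_1h/k,\qquad\varrho_i=\tfrac h8(1+i/k)^{1/m}\quad(0\le i\le k),
\]
with a small constant $c_1>0$. Note that $\varrho_i\le h/4$ and $\varrho_i-\varrho_{i-1}\ge ch/k$.

\textbf{Step 1: The target.}
For $B\sim v$ and $1\le i\le k$, consider
\[
\bigcap_{\iota=0,1}\Big(B^\iota\cap\big(O_v^\iota(\varrho_i)\setminus O_v^\iota(\varrho_{i-1})\big)\Big).
\]
These sets are disjoint, and for small $c_1$ each has volume at least $ch^m/k$. Add to $\lambda$ the signed mass $(-1)^{i+1}I_{v,B}$, spread uniformly on this set, and call the result $\lambda'$. Since $|I_{v,B}|\le Cc_1h^m/k$, the density changes by at most $\frac12$ if $c_1$ is small.

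Each added mass lies in the same cell in both states. Hence $\lambda'(B^1)-\lambda'(B^0)=\lambda(B^1)-\lambda(B^0)$, and for either $\iota$,
\begin{equation}\label{eq:bite}
\lambda'\big(B^\iota\cap O_v^\iota(\varrho_i)\big)=\varrho_i^m/m!+I_{v,B}\mathbf 1_{\{i\text{ odd}\}} .
\end{equation}
Let $Z=\lambda'(\Omega_m)$ and $\nu=\lambda'/Z$. Then $1\le Z\le C$, and the density bounds of $\nu$ do not depend on $N$.

\textbf{Step 2: The sources.}
Let $\xi=(\xi_v)$ have entries in $\{0,\dots,k\}$, all of the same parity $\iota$. Define
\[
\phi_\xi=\max\Big\{\Phi^\iota,\ \max_v\big(a_v^\iota+\tfrac h2\varrho_{\xi_v}\big)\Big\},\qquad\mu_\xi=(\nabla\phi_\xi)_\#\nu .
\]
Then $S_{\mu_\xi}=\nabla\phi_\xi$, and $\mu_\xi$ is supported in a fixed $m$-dimensional disc.

We compute the $\lambda'$-masses of the cells of $\phi_\xi$. Those of the ladder cells do not depend on $\xi$. By \eqref{eq:bite} and Lemma~\ref{lem:flow}, the new cell at $v$ has mass $2^m\varrho_{\xi_v}^m/m!$. What remains of a grid cell $B$ has mass
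\[
\lambda'(B^\iota)-\sum_{v:\,B\sim v}\Big(\frac{\varrho_{\xi_v}^m}{m!}+\iota I_{v,B}\Big)=\lambda'(B^0)-\sum_{v:\,B\sim v}\frac{\varrho_{\xi_v}^m}{m!}.
\]
Thus $\mu_\xi$ is the same affine function of $\xi$ for both parities:
\begin{equation}\label{eq:affine}
\mu_\xi=\bar\mu+w\sum_v\Big(\frac{\xi_v}k\,\delta_{x_v}+\Big(1-\frac{\xi_v}k\Big)U_v\Big),\qquad w=\frac{(h/4)^m}{m!\,Z}\le\frac1N .
\end{equation}
Here $U_v$ is uniform on the slopes of the cells $B\sim v$, and $\bar\mu$ does not depend on $\xi$. The measure $\bar\mu$ is nonnegative: it has mass $w$ at each $x_v$, and elsewhere it agrees with $\mu_{(k,\dots,k)}$.

\textbf{Step 3: The parity cannot be detected.}
Under prior $\iota$, let the $\xi_v$ be independent $\mathrm{Binomial}(k,\frac12)$ variables conditioned on having parity $\iota$. Since $\sum_i(-1)^i\binom ki i^l=0$ for $l<k$, the moments of $\xi_v$ of order less than $k$ agree under the two priors.

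By \eqref{eq:affine}, a sample from $\mu_\xi$ can be drawn in two stages. First draw a label, which equals $v$ with probability $w$ for each $v$ and otherwise selects the component $\bar\mu$. Given the label $v$, choose between $\delta_{x_v}$ and $U_v$ with a coin of bias $\xi_v/k$. The labels are independent of $\xi$. Given labels in which every $v$ occurs fewer than $k$ times, the sample has the same law under both priors. There are at most $CN$ vertices, so the total variation distance between the two laws of $(X_1,\dots,X_N)$ is at most
\[
CN\,(Nw)^k/k!\le CN/k!\le\tfrac12
\]
for large $N$.

\textbf{Step 4: Reduction to testing.}
Lemma~\ref{lem:sep} applies to $\phi_\xi$ and $\phi_{\xi'}$ for every even $\xi$ and odd $\xi'$. Let $D$ be the separation it gives, for plans or for maps. An estimator with error less than $D/2$ determines the parity. By Step~3, it fails to do so with probability at least $\frac14$ under one of the priors. Its maximal risk is therefore at least $D/8$. Since $\tau\asymp N^{-1/m}/\log N$, both claims follow once $\theta$ is chosen with $(\beta-1)/(qm)<\delta$.
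\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
We use the construction with $m=2$ and add a coordinate $z=y_3\in[-2,2]$. Further coordinates are treated as in the previous proof. Choose $1/h\in\mathbb N$ with $h^2/400\le\eps\le h^2/200$, and take $\tau=c_1h$ with $c_1$ small. Put $\varrho=h/8$ and
\begin{align*}
\phi^0&=\max\Big\{\Phi^0,\ \max_v\big(a_v^0+\tfrac h2\varrho\big)\Big\},\\
\phi^1&=\max\Big\{\Phi^1+\eps|z|,\ \max_v\big(a_v^1+\tfrac h2\varrho'+\eps|z-1|\big)\Big\}.
\end{align*}
In this proof, cells are labeled by their slopes in $(s,t)$ only. By \eqref{eq:vertex}, the cell at $v$ has horizontal sections $O_v^0(\varrho)$ in state $0$ and $O_v^1(\varrho(z))$ in state $1$, where
\[
\varrho(z)=\varrho'+\tfrac{2\eps}h\big(|z-1|-|z|\big).
\]
Choose $\varrho'$ within $2\eps/h$ of $\varrho$ so that the mean of $\varrho(z)^2$ over $[-2,2]$ is $\varrho^2$. Then $|\varrho(z)-\varrho|\le h/50$. The function $\varrho(z)$ is maximal on $\{z\le0\}$ and is smaller by $4\eps/h\ge h/100$ on $\{z\ge1\}$. Hence $\varrho(z)\ge\varrho+ch$ for $z\le0$.

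\textbf{Step 1: Equal masses.}
Start from $\lambda\otimes dz/4$. For this measure, the cell at $v$ takes mass $\varrho^2/2$ from each $B\sim v$ in both states. For small $c_1$, the set
\[
\big\{(s,t,z):\ z<0,\ (s,t)\in B^0\cap B^1\cap\big(O_v^1(\varrho(z))\setminus O_v^0(\varrho)\big)\big\}
\]
has measure at least $ch^2$. Add the signed mass $I_{v,B}$ uniformly on it. Since $|I_{v,B}|\le Cc_1h^2$, this changes the density by at most a factor $2$. By Lemma~\ref{lem:flow}, every cell now has the same mass for $\phi^0$ and for $\phi^1$.

\textbf{Step 2: Equal halves.}
In state $1$, each cell is cut into two parts on which $\partial_z\phi^1=\pm\eps$. The cut is at $z=1$ for the vertex cells and at $z=0$ for the others. The two parts of a ladder cell have equal mass. For a grid or vertex cell, their masses differ by $O(h^2)$.

Each grid or vertex cell contains, in both states, a fixed cylinder of full height whose base has area at least $ch^2$. For a vertex cell, take the base $O_v^0(h/16)$. For a grid cell, take the square of side $h/8$ at the center of $B^0\cap\{t>4\}$. Add mass uniformly to the lighter side of this cylinder until the two parts balance. The density stays bounded, and the equalities of Step~1 are preserved. Let $\nu$ be the normalization of the resulting measure.

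\textbf{Step 3: Conclusion.}
Put $\mu=(\nabla\phi^0)_\#\nu$, which is supported in a fixed two-dimensional disc. By Steps~1 and~2, $(\nabla\phi^1)_\#\nu$ is exactly $\mu_\eps:=\mathrm{Law}(X+\eps Y)$. Since $\tau\asymp\sqrt\eps$, Lemma~\ref{lem:sep} with $(\beta-1)/(2q)<\delta$ gives
\[
\|S_{\mu_\eps}-S_\mu\|_{L^q(\nu)}\ge c\,\eps^{1/(2q)},\qquad W_q\big(\pi(\mu,\nu),\pi(\mu_\eps,\nu)\big)\ge c\,\eps^{1/(2q)+\delta}.
\]
Finally, $\mu_N^\eps$ is the empirical measure of $\mu_\eps$, which is carried by two parallel discs. Theorem~\ref{thm:main} without noise gives $\E\|S_{\mu_N^\eps}-S_{\mu_\eps}\|_{L^q(\nu)}\le Cr_2(N)^{1/q}$, uniformly in $\eps$. The triangle inequality and \eqref{eq:planmap} finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:flat}}\label{app:flat}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Write $y=(y',y'')\in\R^m\times\R^k$ with $k=d-m$. Here $S_\mu(y)=(y',0)$, and $G_\mu(x,y)=\frac12|x-S_\mu(y)|^2$ for $x$ in the support of $\mu$. So \eqref{eq:noisygap} gives $\E\|S_{\mu_N^\eps}-S_\mu\|_{L^2(\nu)}^2\le C(N^{-2/m}+\eps+\eps^2)$. This proves the first claim.

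For the second, put $b=(\eps N^{2/m})^{-m/(2d)}$. The assumed range of $\eps$ gives $\eps\le N^{-1/m}\le b\le1$. Let $F$ be the standard normal distribution function, applied to each coordinate. The points $Z_i=(X_i',F(Y_i''))$ are independent with law $\nu$. Below, $\E$ averages over the sample and over a coupling of a uniform index $i$ with $y\sim\nu$.

\textbf{Step 1: A competing coupling.}
Apply Proposition~\ref{prop:cover} to the points $(Z_i',\eps Z_i'')$ in $K=[0,1]^m\times[0,\eps]^k$. The gap function of their law, at $x=(z',\eps z'')$, is $\frac12|z'-y'|^2+\frac\eps2|z''-y''|^2$. Partition $K\times\Omega$ according to the values of $z'+y'$ and $\sqrt\eps(z''+y'')$. The inequality $u\cdot v\le\frac14|u+v|^2$ gives
\[
\cN_K(g)\le Cg^{-m/2}\max\{1,\eps/g\}^{k/2}\qquad(g\le1).
\]
For $n\ge N$ we have $g_n:=(\eps^{k/2}/n)^{2/d}\le\eps$, and $\cN_K(g)\le Cn(g_n/g)^{m/2}$ for $g_n\le g\le1$. As $m\ge3$, the expected gap is at most $C\sum_{n>N}g_n/n\le Cg_N=C\eps b^2$. So there is a coupling with
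\[
\E|X_i'-y'|^2\le C\eps b^2,\qquad\E|Z_i''-y''|^2\le Cb^2 .
\]

\textbf{Step 2: The optimal coupling follows the noise.}
Let $\varphi$ be a convex function on $(0,1)^k$ with $\nabla\varphi=F^{-1}$. It is bounded, and $D^2\varphi\ge\sqrt{2\pi}\,I$. Hence
\[
H_i(y):=\varphi(y'')-\varphi(Z_i'')-Y_i''\cdot(y''-Z_i'')\ge|y''-Z_i''|^2 .
\]
Up to terms that depend on $i$ alone or on $y$ alone, the cost $\frac12|X_i+\eps Y_i-y|^2$ equals
\[
\tfrac12|X_i'+\eps Y_i'-y'|^2+\eps H_i(y).
\]
For the coupling of Step~1, $\E\varphi(y'')=\E\varphi(Z_i'')$, so Cauchy--Schwarz gives $\E H_i\le Cb$. The modified cost then has mean at most $C(\eps b^2+\eps^2+\eps b)\le C\eps b$. The optimal coupling does at least as well, so it satisfies $\E|y''-Z_i''|^2\le Cb$. In particular, $|y''-Z_i''|\le C_1\sqrt b$ with probability at least $\frac34$.

\textbf{Step 3: A volume count.}
The union over $i$ of the sets
\[
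\{y:\ |y'-X_i'-\eps Y_i'|\le r,\ |y''-Z_i''|\le C_1\sqrt b\}
\]
has volume at most $CNr^mb^{k/2}$. This is at most $\frac14$ for
\[
r=cN^{-1/m}b^{-k/(2m)}=cN^{-1/m}(\eps N^{2/m})^{k/(4d)}.
\]
Therefore $\E\int|x'-y'|\,d\pi(\mu_N^\eps,\nu)\ge r/2$. The function $|x'-y'|$ is $\sqrt2$-Lipschitz and vanishes on the support of $\pi(\mu,\nu)$, which proves the second claim.
\end{proof}

\section{Related Works}\label{app:related}

\paragraph{Deterministic stability.}
The proof of \eqref{eq:old} in \citet{CCK} rests on \citet{DM}. Building on \citet{CDM}, \citet{Mer} obtained the exponent $1/4$, which is sharp by an example of \citet{Let}. \citet{Ford} treats perturbations of both marginals, and \citet{WWa} allow unbounded perturbations. The exponent $1/3$ of \citet{OAI} has been extended to log-concave densities \citep{Ruan,WWb}. Lemma~\ref{lem:coer} and the upper bound $\eps^{1/4}$ on the smoothing bias belong to this line of work, and we do not claim them as new.

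\paragraph{Statistical rates.}
Minimax rates are known for regular transport maps \citep{HR,MBNW} and when one marginal has a fixed finite number of atoms \citep{PDN}. Without such assumptions, \citet{CPP} obtain the rate $N^{-1/(4d)}$ in $L^1$ for a two-sample estimator, and leave open whether it can be improved.

The expected absolute error of the empirical transport cost is known to be $O(N^{-2/m})$ for $m\ge5$, and $O(N^{-1/2})$ for $m\le4$ up to a logarithm at $m=4$ \citep{Chi,HSM}. For $m\ge5$ these results contain Theorem~\ref{thm:gap}, so in that range Theorem~\ref{thm:main} can also be derived by combining them with coercivity. For $m\le3$ that route gives only $N^{-1/8}$ in $W_2$. To our knowledge, Theorem~\ref{thm:gap} for $m\le4$ and the results of Sections~\ref{sec:lower} and~\ref{sec:flat} are new, and the rates in Theorem~\ref{thm:main} have not been stated before.

\paragraph{Origin of the tools.}
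The variable $\zeta$ in the proof of Theorem~\ref{thm:gap} adapts the parametrization of monotone sets by \citet{Min}. Lemma~\ref{lem:loo} is modeled on bounds for Green functions by volume growth \citep{LY}, and its averaging over segments follows the idea of the segment inequality \citep{CC}. Lower bounds from priors with matching moments go back to \citet{LNS}, and \citet{NR} used them for Wasserstein distances. The sensitivity of a thin cell, exploited in Lemma~\ref{lem:sep}, is in the spirit of the three-atom example of \citet{OAI}.

\end{document}
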